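# Replicable Learning of Parities Across Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Noivirt, Sorrell and Tsfadia showed that parities over $\mathbb F_2^d$ can be learned replicably in polynomial time when both executions sample from the same distribution. We ask what happens when the two distributions agree only up to a factor $e^{\eta}$ on every example. Such a reweighting changes neither the target nor the span of the support.

We show that, up to polynomial factors, the sample complexity of agreeing with probability $1-\rho$ is
$$\exp\big(\Theta(d\cdot\min\{\tau,\tau^2\})\big),\qquad \tau=\eta/\rho .$$
For constant $\rho$, polynomially many samples therefore suffice exactly when $\eta=O(\sqrt{\log d/d})$, and a one percent reweighting requires $2^{\Omega(d)}$ samples. Monotone disjunctions have the same cardinality, VC dimension and Littlestone dimension, yet need only $2^{O(\sqrt d)}$. The lower bound also holds for learners that merely hide which population they were trained on. Its main ingredient is a random walk on flags of subspaces. The upper bound for small shifts rests on Griffiths' correlation inequalities.

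## 1 Introduction

A replicable algorithm [ILPS22, GKM21] returns the same output, with high probability, when it is run with the same coins on two independent samples. Recently, Noivirt, Sorrell and Tsfadia [NST26] gave a polynomial-time replicable learner for parities over arbitrary distributions. It is built on a replicable algorithm that finds a subspace of the span of the data containing most of the data.

The definition assumes that both samples come from one distribution. A second laboratory, however, usually sees the same kinds of examples in somewhat different proportions. For a task such as mean estimation, this changes the right answer. For parities it does not. The labeling rule and the span of the support are the same, and a hypothesis that is accurate for one laboratory is accurate for the other. So it is natural to ask how many samples they need in order to output the same parity.

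Known results cover only very small shifts. Suppose the probabilities of each example differ by a factor of at most $e^\eta$. Then samples of size $m$ are within total variation distance $O(\eta\sqrt m)$, so a replicable algorithm tolerates $\eta\approx1/\sqrt m$. With the other parameters fixed, this gives $\eta\approx d^{-3}$ for the learner of [NST26]. The argument cannot give more than $\eta\approx d^{-1}$ for any learner, since $\Omega(d^2)$ samples are necessary [Zha26].

In this work, we determine the cost of every shift, up to polynomial factors and a constant in the exponent.

### 1.1 Our Results

Call two distributions *$\eta$-close* if their probabilities for every event are within a factor $e^{\eta}$. We consider two requirements on an algorithm that is run on $\eta$-close distributions:

1. **$(\rho,\eta)$-Replicability:** With shared coins, the two outputs are equal with probability at least $1-\rho$.
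2. **$(\rho,\eta)$-Hiding:** The two output distributions are within total variation distance $\rho$.

The first is ordinary replicability when $\eta=0$, and it implies the second. Throughout, $\tau=\eta/\rho$.

**Theorem 1 (Parities Across Populations).** *There are constants $c,C,d_0>0$ such that the following holds for $d\ge d_0$, $\varepsilon,\rho\in(0,1/4]$, $\delta\in(0,1/20]$ and $\eta\ge0$. The least sample size $m^*$ of a $(\rho,\eta)$-replicable $(\varepsilon,\delta)$-PAC learner for parities over $\mathbb F_2^d$ satisfies*
$$c\,e^{c\,d\min\{\tau,\tau^2\}}\ \le\ m^*\ \le\ \mathrm{poly}\Big(\frac d{\varepsilon\rho}\Big)\,e^{C\,d\min\{\tau,\tau^2\}}+O\Big(\frac{\log(1/\delta)}{\varepsilon}\Big).$$
*The lower bound also holds for improper learners that are only $(\rho,\eta)$-hiding.*

**Corollary 1.** *For fixed $\varepsilon,\delta,\rho$ as above, $m^*\le\mathrm{poly}(d)$ if and only if $\eta=O(\sqrt{\log d/d})$.*

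Proposition 1 of [NST26] considers sample sizes up to about $2^{\sqrt d}$, and shows that the plain span of the sample can repeat with probability as low as $2^{-\Omega(\sqrt d)}$. Their algorithm is designed to avoid this. Under any constant shift, a failure of the same size occurs for every learner.

**Theorem 2 (Failure of Replication).** *Fix $\eta>0$ and $\varepsilon<1/2$. For every $(\varepsilon,\delta)$-PAC learner for parities with $m\le2^{\sqrt d}$ samples, there are two $\eta$-close realizable distributions on which its output distributions have total variation distance at least $1-2\delta-2^{-\Omega(\sqrt d)}$.*

In particular, the hypothesis alone reveals which of the two populations produced it.

For $\tau\ge1$, the upper bound comes from a linear span algorithm that works over any field.

**Theorem 3 (Linear Span Across Populations).** *There is a $(\rho,\eta)$-replicable algorithm that, given $m\ge\mathrm{poly}(d/\varepsilon\rho)\,e^{10d\tau}$ vectors in $\mathbb F^d$, outputs a subspace of their span containing a $1-\varepsilon$ fraction of them. It uses $\mathrm{poly}(m,d)$ operations.*

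For constant $\rho$, this gives a polynomial-time parity learner for shifts up to $\eta=O(\log d/d)$. Our learner with exponent $d\tau^2$ takes time exponential in $d$. We leave open whether polynomial time is possible in the whole range of Corollary 1. For hiding it is possible, by choosing the sample size at random.

**Proposition 1.** *For $\eta\le1/2$, Gaussian elimination on a random prefix of the sample is a $(\rho,\eta)$-hiding $(\varepsilon,\delta)$-PAC learner for parities with $O\big(\frac{d+\log(1/\delta)}{\varepsilon\rho}e^{16d\tau^2}\big)$ samples.*

Finally, the usual complexity measures do not explain the exponent in Theorem 1. Monotone disjunctions on $d$ variables, like parities, have cardinality $2^d$ and have VC and Littlestone dimension $d$.

**Proposition 2.** *Monotone disjunctions have a $(\rho,\eta)$-replicable $(\varepsilon,\delta)$-PAC learner with $\mathrm{poly}(d/\varepsilon\rho)\,e^{13\tau\sqrt d}+O(\log(1/\delta)/\varepsilon)$ samples.*

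### 1.2 Paper Structure

Section 2 outlines the proofs, Section 3 discusses earlier work, and Section 4 contains definitions and tools. Sections 5 and 6 present the two main algorithms. Section 7 states the general lower bound and derives Theorems 1 and 2. The remaining proofs are in Appendices A–D.

## 2 Technical Overview

**The Lower Bound.** Take a flag $F_0\subset F_1\subset\dots\subset F_n=\mathbb F_2^n$, and give each vector of $F_j\setminus F_{j-1}$ probability about $4^{-j}$. The last layer has total mass about $2^{-n}$, so a learner with far fewer than $2^n$ samples does not see it.

Rounding $j$ up to an even number changes each probability by a constant factor, and it erases the odd members of the flag from the distribution. We may then redraw those members, round to odd numbers instead, and redraw the even members. Repeating this gives a random walk on distributions whose steps are bounded reweightings.

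Now follow one vector $x\in F_j\setminus F_{j-2}$. Only one of the three choices for $F_{j-1}$ contains it. Hence every nonzero vector drifts toward the unseen layer, where its label can be changed without the learner noticing. This drift gives a spectral bound that does not depend on $n$.

To handle small shifts, we divide each step into about $1/\eta$ pieces, which reduces the spectral gap to about $\eta^2$. We then run $b$ independent walks in blocks of dimension $n=d/b$. The states for which a given hypothesis is accurate form a set that the product walk leaves in one step, except with probability $e^{-\Omega(b\eta^2)}$. For constant $\rho$, taking $b\approx\eta^{-2}$ gives the bound $2^{\Omega(d\eta^2)}$.

**Large Shifts.** We output a subspace maximizing its empirical mass minus $\lambda$ times its dimension. As $\lambda$ varies, the maximizers form a chain with at most $d$ jumps. A shift has no more effect than moving $\log\lambda$ by $\eta$. So it suffices to draw $\log\lambda$ from an interval of length about $d\tau$.

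**Small Shifts.** We sample a parity with probability proportional to $e^{-\beta\cdot\text{error}}$. After homogenizing the equations, this distribution is a ferromagnetic spin system. Griffiths' second inequality implies that no reweighting by $e^{\pm\eta}$ has more Fisher information than the uniform one, which simply rescales $\beta$. The Fisher information of $\log\beta$ is the rate at which entropy decreases, and there are only $d+1$ bits of entropy to lose. If $\log\beta$ is drawn from an interval of length $R$, a shift therefore moves the distribution by $O(\eta\sqrt{d/R})$ on average. So $R\approx d\tau^2$ suffices.

## 3 Related Work

The closest work is [NST26], which uses the stable partition of [KMM+24]. We take from it the formulation of the span problem, the reduction from parities to spans, and the idea of applying a random threshold to a chain of subspaces. Our chain is the classical principal partition of a matroid (see [Fuj09]).

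Bun et al. [BGH+23, Appendix C.2] consider replicability on two distributions that are close in total variation. They give a generic guarantee that deteriorates as the sample grows. Hiding is a worst-case form of resistance to distribution inference [SE22]. We know of no earlier bounds specific to parities for either requirement.

Without shift, Larsen et al. [LMPS26] proved a nearly $(\log|\mathcal H|)^{3/2}$ lower bound for realizable learning of finite classes. Zhang [Zha26] found the optimal worst-case rate $\Theta((\rho^{-2}\log^2|\mathcal H|+\log(1/\delta))/\varepsilon)$. For small $\varepsilon,\delta,\rho$, that paper also proves an $\Omega(d^2/\varepsilon\rho^2)$ lower bound for every class of VC dimension $d\ge2$.

Correlated sampling from the exponential mechanism [MT07] is a standard route to replicability [BGH+23, Zha26]. Our Lemma 2, which controls its sampling error, uses the known identity between symmetrized divergence and generalization error [WLF16, Zha26]. The new part of that analysis is Lemma 1.

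The lower bound borrows two devices. A Fourier transform followed by a weighted Schur test is the usual way to analyze Margulis-type expanders [GG81]. Tilting a Markov operator is the idea behind the expander Chernoff bound [Gil98]. The squared cosine in the proof of Proposition 2 is familiar from spherical cubes [KORW08], whose connection to replicability is developed in [HIK+24].

## 4 Preliminaries

### 4.1 Notations

Logarithms are natural. We write $\mathrm{TV}$, $\mathrm{KL}$ and $\mathrm{Ent}$ for total variation distance, relative entropy and Shannon entropy. The empirical distribution of a sample $S$ is $\hat{\mathcal D}_S$. The distribution of $\mathcal A(S;r)$, over $S\sim\mathcal D^m$ and the coins $r$, is $\mathcal A(\mathcal D^m)$. As in [NST26], algorithms may draw real thresholds. Running time counts arithmetic operations.

### 4.2 PAC Learning

A parity is a function $f_w(x)=\langle w,x\rangle$ with $w\in\mathbb F_2^d$. The error of $h$ is $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. A distribution is *realizable* if some member of the class has error zero.

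**Definition 4.1.** An algorithm is an *$(\varepsilon,\delta)$-PAC learner* if, for every realizable $\mathcal D$, it outputs $h$ with $\mathrm{err}_{\mathcal D}(h)\le\varepsilon$ with probability at least $1-\delta$.

Our learners output a member of the class or $\bot$. Our lower bounds allow any Boolean function as output.

### 4.3 Replicability

**Definition 4.2.** Distributions $\mathcal D,\mathcal D'$ are *$\eta$-close* if $e^{-\eta}\mathcal D(B)\le\mathcal D'(B)\le e^\eta\mathcal D(B)$ for every event $B$.

**Definition 4.3.** An algorithm $\mathcal A$ is *$(\rho,\eta)$-replicable* if, for all $\eta$-close $\mathcal D,\mathcal D'$ and independent $S\sim\mathcal D^m$, $S'\sim\mathcal D'^m$ and $r$,
$$\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho .$$
A learner is *$(\rho,\eta)$-hiding* if $\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal A(\mathcal D'^m))\le\rho$ for all $\eta$-close realizable $\mathcal D,\mathcal D'$.

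Following [NST26], we require replicability even on non-realizable distributions.

### 4.4 Main Tools

**Fact 1 (Griffiths' Inequalities [Gri67, KS68]).** Let $\chi_v(u)=(-1)^{\langle u,v\rangle}$ for $u,v\in\mathbb F_2^n$. If $P(u)\propto\exp(\sum_v a_v\chi_v(u))$ with all $a_v\ge0$, then $\mathbb E_P\chi_v\ge0$ and $\mathrm{Cov}_P(\chi_v,\chi_{v'})\ge0$ for all $v,v'$.

**Fact 2 (Correlated Sampling [Hol07]).** For distributions on a fixed finite set, there is a procedure $\mathrm{CS}$ such that $\mathrm{CS}(P;r)$ has distribution $P$ and $\Pr_r[\mathrm{CS}(P;r)\ne\mathrm{CS}(Q;r)]\le2\,\mathrm{TV}(P,Q)$.

**Fact 3 (Uniform Convergence).**

(a) Consider a class of $2^d$ functions, and let $m\ge8(d+\log(1/\delta))/\varepsilon$. With probability at least $1-\delta$, every member with empirical error at most $\varepsilon/2$ has error at most $\varepsilon$.

(b) Let $m\ge C_0(d+\log(4/\rho))/\xi^2$, for an absolute constant $C_0$. With probability at least $1-\rho/4$, we have $|\hat{\mathcal D}_S(V)-\mathcal D(V)|\le\xi$ for all subspaces $V\subseteq\mathbb F^d$.

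Part (a) is a Chernoff bound and a union bound. Part (b) is the VC theorem, since a set shattered by subspaces is linearly independent.

## 5 Replicable Linear Span Across Populations

Call a subspace $V$ *$(\mu,\lambda)$-optimal* if it maximizes $\mu(V)-\lambda\dim V$.

> **Algorithm 1 (Linear Span)**
>
> **Input:** $S\in(\mathbb F^d)^m$.
>
> 1. Draw $s$ uniformly from $[0,R]$, where $R=4+4d\tau$, and let $\lambda_s=(\varepsilon/d)e^{-s}$.
> 2. Return a $(\hat{\mathcal D}_S,\lambda_s)$-optimal subspace, in reduced row echelon form.

**Theorem 4 (Restatement of Theorem 3).** *Algorithm 1 uses $\mathrm{poly}(m,d)$ operations, and always returns a subspace of $\mathrm{span}(S)$ containing at least $(1-\varepsilon)m$ input vectors. For it to be $(\rho,\eta)$-replicable, it suffices to take*
$$m=O\Big(\frac{d^4(d+\log(1/\rho))}{\varepsilon^2\rho^2}\,e^{10d\tau}\Big).$$

The proof is in Appendix A. We have not optimized the polynomial factor.

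**Corollary 2.** *Parities have a $(\rho,\eta)$-replicable $(\varepsilon,\delta)$-PAC learner with $m=\mathrm{poly}(d/\varepsilon\rho)\,e^{10(d+1)\tau}+O(\log(1/\delta)/\varepsilon)$ samples and running time $\mathrm{poly}(m,d)$.*

*Proof.* We use the reduction of [NST26]. Run Algorithm 1 on the vectors $(x_i,y_i)\in\mathbb F_2^{d+1}$ with accuracy $\varepsilon/2$, obtaining $V$. Return $f_w$ for the lexicographically first $w$ with $(w,1)\in V^\perp$, or $\bot$ if there is none. The output depends only on $V$, so it is replicable. On realizable data such a $w$ exists, because $V\subseteq\mathrm{span}(S)$, and its empirical error is at most $\varepsilon/2$. Apply Fact 3(a). ∎

## 6 PAC Learning of Parities under Small Shifts

Let $n=d+1$, and view labeled examples as vectors in $\mathbb F_2^n$. For a nonnegative measure $J$ on $\mathbb F_2^n$, define
$$L_J(u)=\sum_{v:\,\langle u,v\rangle=1}J(v),\qquad Z_J=\sum_{u\in\mathbb F_2^n} e^{-L_J(u)},\qquad P_J(u)=\frac{e^{-L_J(u)}}{Z_J}.$$
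Note that $L_{\mathcal D}(w,1)=\mathrm{err}_{\mathcal D}(f_w)$, and that $Z_J\ge1$ because $L_J(0)=0$. Since $P_J\propto\exp(\frac12\sum_vJ(v)\chi_v)$, Fact 1 applies whether or not the data is realizable.

Define a distribution $Q_J$ on $\mathbb F_2^d\cup\{\bot\}$ by
$$Q_J(w)=2P_J(w,1),\qquad Q_J(\bot)=1-2\Pr_{u\sim P_J}[u_n=1].$$
The last quantity equals $\mathbb E_{P_J}\chi_{e_n}$, so it is nonnegative by Fact 1.

> **Algorithm 2 (Parity Learner)**
>
> **Input:** $S\in(\mathbb F_2^d\times\mathbb F_2)^m$.
>
> 1. Let $\beta_0=2(n+\log(8/\rho))/\varepsilon$ and $R=1+64n\tau^2$.
> 2. Draw $s$ uniformly from $[0,R]$, and let $\beta=\beta_0e^s$.
> 3. Draw $w$ from $Q_{\beta\hat{\mathcal D}_S}$ by correlated sampling. If $w=\bot$, return $\bot$.
> 4. If $f_w$ has empirical error at most $\varepsilon/2$, return $f_w$.
> 5. Otherwise, return a parity consistent with $S$, or $\bot$ if there is none.

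**Theorem 5.** *Algorithm 2 is a $(\rho,\eta)$-replicable $(\varepsilon,\delta)$-PAC learner with*
$$m=O\Big(\frac{d(d+\log(1/\rho))}{\varepsilon\rho^2}\,e^{64(d+1)\tau^2}+\frac{\log(1/\delta)}\varepsilon\Big).$$

The proof is in Appendix B. For $\eta\le\rho/\sqrt d$ and $\rho\ge2^{-d}$, this matches the lower bound of [Zha26] for $\eta=0$. Such shifts therefore cost only a constant factor.

## 7 Limits on Replication Across Populations

Both lower bounds follow from the next theorem, which is proved in Appendix C.

**Theorem 6.** *Let $n\ge2$ and $b,M\ge1$ be integers with $nb\le d$. Let $\Lambda\ge4$ and $\varepsilon<1/2$. For every $(\varepsilon,\delta)$-PAC learner $\mathcal A$ for parities over $\mathbb F_2^d$ with $m$ samples, there are realizable distributions $\mathcal D,\mathcal D'$ that are $\frac{2\log\Lambda}{M}$-close and satisfy*
$$1-\mathrm{TV}\big(\mathcal A(\mathcal D^m),\mathcal A(\mathcal D'^m)\big)\le2\delta+2m\Lambda^{2-n/2}+\exp\Big(-\frac{(1-2\varepsilon)^2\,b}{192M^2}\Big).$$

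*Proof of Theorem 2.* Apply Theorem 6 with $\Lambda=4$, $M=\lceil3/\eta\rceil$, $n=\lceil2\sqrt d\rceil$ and $b=\lfloor d/n\rfloor$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 5 for $\tau\le1$ and Corollary 2 for $\tau\ge1$.

For the lower bound, assume $\eta>0$ and let $\mathcal A$ be $(\rho,\eta)$-hiding. Put $k=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. Given realizable distributions $\mathcal D,\mathcal D'$ that are $(k\eta/2)$-close, let $\mathcal D_j\propto\mathcal D^{1-j/k}(\mathcal D')^{j/k}$ for $0\le j\le k$, with powers taken pointwise on the common support. These distributions are realizable, and consecutive ones are $\eta$-close. By the triangle inequality, $\mathcal A$ is $(1/2,\sigma)$-hiding for $\sigma=\tau/8$.

Choose
$$M=\lceil3/\sigma\rceil,\qquad\Lambda=e^{\sigma M/2}\ge4,\qquad b=1536M^2,\qquad n=\lfloor d/b\rfloor ,$$
and note that $M\le\max\{1,6/\sigma\}$. If $n\ge8$, Theorem 6 gives
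$$\tfrac12\le\tfrac1{10}+2m\Lambda^{-n/4}+e^{-2}.$$
Therefore
$$\log(8m)\ge\frac n4\log\Lambda\ge\frac d{8b}\cdot\frac{\sigma M}2=\Omega\Big(\frac{d\sigma}M\Big)=\Omega\big(d\min\{\tau,\tau^2\}\big).$$
If $n<8$, then $d<12288M^2$. With $d_0=12288$, this forces $M\ge2$, and hence $d\tau^2=O(1)$. In this case the bound follows from $m\ge1$, for small enough $c$. ∎

## A Proof of Theorem 4

**Claim 1.** *Let $c\ge1$ and $\alpha\ge0$. Suppose that $V$ is $(\mu,\lambda)$-optimal, that $W$ is $(\mu',\lambda')$-optimal, and that $\mu(V\setminus W)\le c\,(\mu'(V\setminus W)+\alpha)$. If $\lambda>c(\lambda'+\alpha)$, then $V\subseteq W$.*

*Proof.* Let $k=\dim V-\dim(V\cap W)=\dim(V+W)-\dim W$. Comparing $V$ with $V\cap W$ gives $\mu(V\setminus W)\ge\lambda k$. Comparing $W$ with $V+W$ gives $\mu'(V\setminus W)\le\lambda'k$. Thus $\lambda k\le c(\lambda'k+\alpha)$, which is impossible for $k\ge1$. ∎

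*Proof of Theorem 4.*

**Replicability.** Let $\zeta=\eta+\rho/d$, so that $R=4d\zeta/\rho$, and let $\xi=\rho\lambda_{R+\zeta}/(4d)$. Since $R+\zeta\le5+5d\tau$, the stated sample size suffices for Fact 3(b). With probability at least $1-\rho/2$, its conclusion holds for both samples. Fix such samples, with empirical distributions $\mu$ and $\mu'$.

For subspaces $V,W$, we have $\mu(V\setminus W)=\mu(V)-\mu(V\cap W)$. Hence
$$\mu(V\setminus W)\le e^\eta\big(\mu'(V\setminus W)+4\xi\big),$$
and the same holds with $\mu$ and $\mu'$ exchanged.

For real $s$, let $V(s)$ and $V'(s)$ be the subspaces that Step 2 returns on the two samples. By Claim 1 with $c=1$ and $\alpha=0$, the subspace $V(s)$ is nondecreasing in $s$. For $t\le R+\zeta$, the choice of $\xi$ gives $\lambda_{t-\zeta}>e^\eta(\lambda_t+4\xi)$. So Claim 1 also yields
$$V(s-\zeta)\subseteq V'(s)\subseteq V(s+\zeta)\qquad\text{for all }s\in[0,R].$$
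The two outputs therefore agree unless $V(s-\zeta)\ne V(s+\zeta)$. This event has probability at most
$$\frac1R\int_0^R\big(\dim V(s+\zeta)-\dim V(s-\zeta)\big)\,ds\le\frac{2\zeta d}R=\frac\rho2 .$$

**Coverage.** An optimal $V$ is spanned by the input vectors it contains, since $\lambda_s>0$. Comparing it with $\mathbb F^d$ gives $\hat{\mathcal D}_S(V)\ge1-\lambda_sd\ge1-\varepsilon$.

**Running time.** The function $I\mapsto\lambda_s\,\mathrm{rank}\{v_i:i\in I\}-|I|/m$ on subsets of the input is submodular, and the span of a minimizer is optimal. A minimizer can be found in strongly polynomial time [Sch00]. ∎

## B Proof of Theorem 5

The first lemma controls the shift, and the second controls the sampling error. Both use the identity
$$\mathrm{Ent}(P_J)=\mathbb E_{P_J}L_J+\log Z_J\in[0,n].\tag{1}$$

**Lemma 1.** *Let $\mathcal D,\mathcal D'$ be $\eta$-close distributions on $\mathbb F_2^n$, and let $\beta=\beta_0e^s$ with $s$ uniform in $[0,R]$. Then*
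$$\mathbb E_s\,\mathrm{TV}(P_{\beta\mathcal D},P_{\beta\mathcal D'})\le\frac\eta2\sqrt{\frac nR}.$$

*Proof.* Write $\mathcal D'=e^\varphi\mathcal D$ with $|\varphi|\le\eta$. For $\theta\in[0,1]$, let $J=J_{s,\theta}=\beta_0e^{s+\theta\varphi}\mathcal D$. We extend $L$ linearly to signed measures. Differentiation gives
$$\partial_\theta P_J(u)=-P_J(u)\big(L_{\varphi J}(u)-\mathbb E_{P_J}L_{\varphi J}\big).$$
By Cauchy–Schwarz,
$$\|\partial_\theta P_J\|_1^2\le\mathrm{Var}_{P_J}(L_{\varphi J})=\frac14\sum_{v,v'}\varphi(v)\varphi(v')J(v)J(v')\,\mathrm{Cov}_{P_J}(\chi_v,\chi_{v'}).$$
All the covariances are nonnegative by Fact 1. So the right side is at most $\eta^2\,\mathrm{Var}_{P_J}(L_J)$.

Next, $\partial_s\log Z_J=-\mathbb E_{P_J}L_J$ and $\partial_s\mathbb E_{P_J}L_J=\mathbb E_{P_J}L_J-\mathrm{Var}_{P_J}(L_J)$. By (1), we get $\partial_s\mathrm{Ent}(P_J)=-\mathrm{Var}_{P_J}(L_J)$. Hence, for every $\theta$,
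$$\int_0^R\mathrm{Var}_{P_J}(L_J)\,ds\le n .$$
Jensen's inequality now gives $\mathbb E_s\|\partial_\theta P_J\|_1\le\eta\sqrt{n/R}$. Integrating over $\theta$ proves the lemma. ∎

**Lemma 2.** *If $m\ge4\beta$ and $S\sim\mathcal D^m$, then $\mathbb E_S\,\mathrm{TV}(P_{\beta\hat{\mathcal D}_S},P_{\beta\mathcal D})\le\sqrt{2\beta n/m}$.*

*Proof.* Write $P=P_{\beta\mathcal D}$, $\hat P=P_{\beta\hat{\mathcal D}_S}$, $L=L_{\mathcal D}$ and $\hat L=L_{\hat{\mathcal D}_S}$. Let $\Gamma=\beta\,\mathbb E_S\mathbb E_{\hat P}[L-\hat L]$. We have
$$\mathrm{KL}(\hat P\|P)+\mathrm{KL}(P\|\hat P)=\beta\sum_u\big(\hat P(u)-P(u)\big)\big(L(u)-\hat L(u)\big).$$
Since $\mathbb E_S\hat L=L$, it follows that $\mathbb E_S\mathrm{KL}(\hat P\|P)\le\Gamma$.

Let $Y=2\beta(L-\hat L)-2\beta^2L/m$. For each $u$, the variable $m\hat L(u)$ is binomial with mean $mL(u)$. The inequality $1-e^{-t}\ge t-t^2/2$, at $t=2\beta/m$, therefore gives $\mathbb E_Se^{Y(u)}\le1$. By the variational formula for relative entropy and Jensen's inequality,
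$$\mathbb E_S\mathbb E_{\hat P}Y\le\mathbb E_S\mathrm{KL}(\hat P\|P)+\mathbb E_S\log\mathbb E_Pe^Y\le\Gamma .$$
By (1) and $Z_J\ge1$, we have $\beta\,\mathbb E_{\hat P}\hat L\le n$. So the left side is at least $2\Gamma-\frac{2\beta}m(\Gamma+n)$. Since $m\ge4\beta$, this gives $\Gamma\le4\beta n/m$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 5.* Take $m\ge512\,n\beta_0e^R/\rho^2+8(d+\log(1/\delta))/\varepsilon$.

**Replicability.** Let $S\sim\mathcal D^m$ and $S'\sim\mathcal D'^m$. Consider the sequence
$$P_{\beta\hat{\mathcal D}_S},\quad P_{\beta\mathcal D},\quad P_{\beta\mathcal D'},\quad P_{\beta\hat{\mathcal D}_{S'}}.$$
By Lemmas 1 and 2, consecutive terms have expected distance at most $\rho/16$. For any $J,J'$, putting $\Delta=P_J-P_{J'}$, we have
$$\mathrm{TV}(Q_J,Q_{J'})=\sum_w|\Delta(w,1)|+\Big|\sum_w\Delta(w,0)\Big|\le2\,\mathrm{TV}(P_J,P_{J'}).$$
By Fact 2, the two executions differ in Step 3 with probability at most $4\cdot3\rho/16=3\rho/4$. Since $Z_J\ge1$, each execution reaches Step 5 with probability at most $2\cdot2^de^{-\beta_0\varepsilon/2}\le\rho/8$. The total is at most $\rho$.

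**Accuracy.** Suppose $S$ is labeled by $f_z$. Adding $(z,1)$ to $u$ preserves $L_{\hat{\mathcal D}_S}(u)$ and flips $u_n$, so $Q_{\beta\hat{\mathcal D}_S}(\bot)=0$. The output is thus a parity with empirical error at most $\varepsilon/2$. Apply Fact 3(a). ∎

## C Proof of Theorem 6

### C.1 A Walk on Flags

A *flag* $F$ is a chain of subspaces $F_0\subset\dots\subset F_n=\mathbb F_2^n$ with $\dim F_j=j$. Its *even part* is the list of its members of even dimension, and its *odd part* is defined likewise.

Form the bipartite graph whose vertices are the even parts and the odd parts, with one edge for each flag, joining its two parts. Let $G$ be obtained by replacing each edge with a path of $M$ edges.

For $x\ne0$, let $\ell_F(x)=\min\{j:x\in F_j\}$. Let $\ell^0_F(x)$ and $\ell^1_F(x)$ be the even and the odd member of $\{\ell_F(x),\ell_F(x)+1\}$. The function $\ell_F^0$ depends only on the even part of $F$, and $\ell_F^1$ only on the odd part.

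Let $a$ be the vertex at distance $\theta M$ from the even end of the path of $F$. Define the *height* of $x$ at $a$ by
$$H_a(x)=(1-\theta)\,\ell^0_F(x)+\theta\,\ell^1_F(x).$$
This is well defined at the ends of the paths. It lies in $[\ell_F(x),\ell_F(x)+1]$, and it changes by exactly $\pm1/M$ along each edge of $G$. Set
$$\nu_a(x)\propto\Lambda^{-H_a(x)}\ \text{ on }\mathbb F_2^n\setminus\{0\},\qquad U_a=\{0\}\cup\{x\neq0:H_a(x)\le n\}.$$
These objects have three properties.

1. If $a,a'$ are adjacent, then $\nu_a,\nu_{a'}$ are $\frac{2\log\Lambda}M$-close. Indeed, each weight and the normalizing sum change by a factor of at most $\Lambda^{1/M}$.
2. The set $U_a$ is $F_{n-1}$ or $F_n$, so it is a nonzero subspace.
3. We have $1-\nu_a(U_a)\le2^n\Lambda^{-n}\Lambda^2\le\Lambda^{2-n/2}$, because the nonzero vector of $F_1$ has height at most $2$.

Let $K$ be the transition operator of the simple random walk on $G$. It is self-adjoint with respect to the distribution $\pi$ proportional to the degrees. Put $\gamma=1/(48M^2)$.

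**Claim 2.** *Let $x\ne0$. If $f(a)=0$ whenever $x\notin U_a$, then $|\langle f,Kf\rangle_\pi|\le(1-\gamma)\|f\|_\pi^2$.*

*Proof.* Let $g$ be the piecewise linear function with $g(j)=2^{-j}$ at the integers. Fix $a$ with $H_a(x)\le n$, let $a'$ be a random neighbor of $a$, and put
$$z=\frac{g(H_{a'}(x))}{g(H_a(x))}-1 .$$
On $[j,j+1]$, the function $g$ has slope $-2^{-j-1}$ and takes values in $[2^{-j-1},2^{-j}]$. Hence $\frac1{2M}\le|z|\le\frac1M$. We check that $\mathbb Ez\le0$.

- If $a$ is interior to a path, then $\mathbb Ez=0$ by linearity.
- If $a$ is an end of a path and $H_a(x)=1$, the height can only increase, so $z<0$.
- If $a$ is an end of a path and $H_a(x)=j\in\{2,\dots,n\}$, then $a$ specifies $F_{j-2}$ and $F_j$, and $x\in F_j\setminus F_{j-2}$. The neighbor $a'$ corresponds to a uniformly random flag extending $a$. Its member $F_{j-1}$ is uniform among three subspaces, exactly one of which contains $x$. So with probability $\frac13$ the height decreases and $z=\frac1M$. With probability $\frac23$ it increases and $z=-\frac1{2M}$. Thus $\mathbb Ez=0$.

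For $|z|\le1$,
$$\sqrt{1+z}=1+\frac z2-\frac{z^2}{2(1+\sqrt{1+z})^2}\le1+\frac z2-\frac{z^2}{12}.$$
So $\psi(a)=\sqrt{g(H_a(x))}$ satisfies $K\psi\le(1-\gamma)\psi$ on the support of $f$. To finish, average the inequality
$$|f(a)f(a')|\le\frac12f(a)^2\frac{\psi(a')}{\psi(a)}+\frac12f(a')^2\frac{\psi(a)}{\psi(a')}$$
over a uniformly random directed edge $(a,a')$. ∎

### C.2 Adding the Target

Let $\Omega$ be the set of pairs $(a,w)$, where $a$ is a vertex of $G$ and $w\in\mathbb F_2^n$. We equip it with the product of $\pi$ and the uniform distribution, and let $K$ act on the first coordinate. Define the orthogonal projection
$$\Pi f(a,w)=\mathbb E_{u\in U_a^\perp}f(a,w+u)$$
and the self-adjoint operator $T=\Pi K\Pi$.

**Lemma 3.** *Let $0<\kappa\le1$, and let $\phi_1,\dots,\phi_b:\Omega\to[-1,1]$ satisfy $\mathbb E_w\phi_i(a,w)=0$ for all $i$ and $a$. If $f:\Omega^b\to\mathbb R$ is supported on $\{\omega:\sum_i\phi_i(\omega_i)\ge\kappa b\}$, then*
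$$\langle f,T^{\otimes b}f\rangle\le e^{-\gamma\kappa^2b/4}\,\|f\|^2 .$$

*Proof.* We first consider one coordinate. Expand an arbitrary $g:\Omega\to\mathbb R$ as $g(a,w)=\sum_xg_x(a)(-1)^{\langle w,x\rangle}$. The projection $\Pi$ multiplies $g_x(a)$ by $\mathbf 1[x\in U_a]$. By Claim 2 and Parseval's identity,
$$|\langle g,Tg\rangle|\le\|g_0\|_\pi^2+(1-\gamma)\sum_{x\ne0}\|g_x\|_\pi^2=(1-\gamma)\|g\|^2+\gamma\|g_0\|_\pi^2 .$$

Let $q_i=1+\kappa\phi_i/2>0$. Since $\mathbb E_wq_i(a,w)=1$, Cauchy–Schwarz gives
$$g_0(a)^2=\big(\mathbb E_w\,g(a,w)\big)^2\le\mathbb E_w\frac{g(a,w)^2}{q_i(a,w)}.$$
Thus $|\langle g,Tg\rangle|\le\langle g,B_ig\rangle$ for all $g$, where $B_i$ is multiplication by the positive function $1-\gamma+\gamma/q_i$. In other words, the self-adjoint operator $B_i^{-1/2}TB_i^{-1/2}$ has norm at most one. So does the tensor product of these operators, and therefore
$$\langle f,T^{\otimes b}f\rangle\le\mathbb E_\omega\Big[f(\omega)^2\prod_{i=1}^bB_i(\omega_i)\Big].$$

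Finally, $1/q_i\le(1-\kappa\phi_i/2)/(1-\kappa^2/4)$. On the support of $f$, this gives
$$\frac1b\sum_i\frac1{q_i(\omega_i)}\le\frac{1-\kappa^2/2}{1-\kappa^2/4}\le1-\frac{\kappa^2}4 .$$
Hence $\prod_iB_i(\omega_i)\le\exp\big(\gamma\sum_i(1/q_i(\omega_i)-1)\big)\le e^{-\gamma\kappa^2b/4}$ on that support. ∎

### C.3 The Hard Distributions

*Proof of Theorem 6.* Let $\iota_1,\dots,\iota_b$ embed $\mathbb F_2^n$ into disjoint blocks of coordinates of $\mathbb F_2^d$. For $\omega=((a_i,w_i))_{i\le b}\in\Omega^b$, define $\mathcal D_\omega$ as follows: choose $i$ uniformly, draw $x\sim\nu_{a_i}$, and output $(\iota_i(x),\langle w_i,x\rangle)$. Define $\tilde{\mathcal D}_\omega$ in the same way from the conditional distributions $\tilde\nu_a=\nu_a(\cdot\mid U_a)$. Both distributions are realizable, and property 3 gives
$$\mathrm{TV}(\mathcal D_\omega^m,\tilde{\mathcal D}_\omega^m)\le m\Lambda^{2-n/2}.\tag{2}$$

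For each function $h:\mathbb F_2^d\to\mathbb F_2$, let
$$p_h(\omega)=\Pr_{S\sim\tilde{\mathcal D}_\omega^m,\ r}[\mathcal A(S;r)=h]\cdot\mathbf 1\big[\mathrm{err}_{\tilde{\mathcal D}_\omega}(h)\le\varepsilon\big],\qquad f_h=\sqrt{p_h}.$$
Adding an element of $U_{a_i}^\perp$ to $w_i$ does not change $\tilde{\mathcal D}_\omega$. Therefore $\Pi^{\otimes b}f_h=f_h$.

For a fixed $h$, define
$$\phi_i(a,w)=\mathbb E_{x\sim\tilde\nu_a}(-1)^{h(\iota_i(x))+\langle w,x\rangle}.$$
Its average over $w$ is zero, because $\tilde\nu_a(0)=0$. Moreover, $\frac1b\sum_i\phi_i(\omega_i)=1-2\,\mathrm{err}_{\tilde{\mathcal D}_\omega}(h)$. So Lemma 3 applies to $f_h$ with $\kappa=1-2\varepsilon$.

Draw $\omega$ from the product distribution on $\Omega^b$. Obtain $\omega'$ by moving each $a_i$ independently to a random neighbor, keeping every $w_i$. Then
$$\mathbb E\sum_h\min\{p_h(\omega),p_h(\omega')\}\le\sum_h\mathbb E\big[f_h(\omega)f_h(\omega')\big]=\sum_h\langle f_h,T^{\otimes b}f_h\rangle\le e^{-\gamma\kappa^2b/4},$$
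where the last step uses $\sum_h\|f_h\|^2\le1$.

Fix an outcome $(\omega,\omega')$ for which the sum on the left is at most this bound. By property 1, the distributions $\mathcal D_\omega$ and $\mathcal D_{\omega'}$ are $\frac{2\log\Lambda}M$-close.

Recall that $1-\mathrm{TV}(P,Q)=\sum_h\min\{P(h),Q(h)\}$. By the PAC guarantee, the indicator in $p_h$ removes mass at most $\delta$ from each of the two output distributions. Replacing $\tilde{\mathcal D}$ by $\mathcal D$ costs at most the bound (2) for each of them. Altogether,
$$1-\mathrm{TV}\big(\mathcal A(\mathcal D_\omega^m),\mathcal A(\mathcal D_{\omega'}^m)\big)\le2\delta+2m\Lambda^{2-n/2}+e^{-\gamma\kappa^2b/4}.$$
Substituting the values of $\gamma$ and $\kappa$ proves the theorem. ∎

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\beta_0=(d+\log(2/\delta))/\varepsilon$, $R=1+16d\tau^2$ and $m=\lceil4\beta_0e^R/\rho\rceil$. Draw $s$ uniformly from $[0,R]$, put $\beta=\beta_0e^s$, and draw $N\sim\mathrm{Poisson}(\beta)$. Return the lexicographically first parity consistent with the first $\min\{N,m\}$ examples.

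**Accuracy.** Regard the sample as a prefix of an infinite i.i.d. sequence. A parity with error above $\varepsilon$ fits the first $N$ examples with probability at most $e^{-\beta_0\varepsilon}$. The same bound holds for the first $m$ examples. So the failure probability is at most $2\cdot2^de^{-\beta_0\varepsilon}\le\delta$.

**Hiding.** By Markov's inequality, $\Pr[N>m]\le\rho/4$. At a total cost of $\rho/2$, we may therefore assume that both executions use $N$ examples. Given $s$, the output is then a function of the span of a Poisson process with intensity $\beta\mathcal D$ or $\beta\mathcal D'$.

Since $\mathcal D'\ge\mathcal D/2$, we can generate both processes by first drawing a common part with intensity $\beta\mathcal D/2$. Let $U$ be its span. The remaining parts have intensities $J=\beta\mathcal D/2$ and $J'=\beta(\mathcal D'-\mathcal D/2)$, and only their points outside $U$ affect the output. The relative entropy between these restricted processes is at most
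$$\sum_{v\notin U,\ J(v)>0}\frac{(J'(v)-J(v))^2}{J(v)}\le2\beta(e^\eta-1)^2\,\mathcal D(U^c)\le4\eta^2\beta\,\mathcal D(U^c).$$

A new point raises the dimension of $U$ exactly when it lies outside $U$. Hence $\frac{\partial}{\partial s}\mathbb E\dim U=\frac\beta2\,\mathbb E\,\mathcal D(U^c)$. By realizability, $\dim U\le d$. So the relative entropy, averaged over $U$ and $s$, is at most $8\eta^2d/R$. By Pinsker's and Jensen's inequalities, the output distributions are within $2\eta\sqrt{d/R}\le\rho/2$. ∎

*Proof of Proposition 2.* Let $p_i=\Pr[x_i=1,\ y=0]$, and let $\hat p_i$ be its empirical value. Put
$$R=2\pi(1+\tau\sqrt d),\qquad p_0=\frac{\varepsilon e^{-R}}{2d},\qquad\alpha_i=\frac\pi2\min\Big\{1,\ \frac1R\log\Big(1+\frac{\hat p_i}{p_0}\Big)\Big\}.$$
Let $P$ be the distribution on disjunctions that includes each variable $i$ independently with probability $\cos^2\alpha_i$. The learner returns $\mathrm{CS}(P;r)$.

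**Accuracy.** The variables of the target have $\hat p_i=0$, so they are always included. Variables with $\hat p_i\ge\varepsilon/(2d)$ are never included. The empirical error is thus at most $\varepsilon/2$, and Fact 3(a) applies.

**Replicability.** Let $\xi=p_0\rho/(2\sqrt d)$. By Hoeffding's inequality, $O(\xi^{-2}\log(2d/\rho))$ samples make all estimates in both executions accurate to within $\xi$, with probability at least $1-\rho/2$. This sample size is within the stated bound, since $4\pi<13$.

On this event, $|\alpha_i-\alpha_i'|\le\frac\pi{2R}\big(\eta+\rho/\sqrt d\big)=\rho/(4\sqrt d)$ for all $i$. Since $\sum_h\sqrt{P(h)P'(h)}=\prod_i\cos(\alpha_i-\alpha_i')$, we obtain
$$\mathrm{TV}(P,P')^2\le1-\prod_i\cos^2(\alpha_i-\alpha_i')\le\sum_i(\alpha_i-\alpha_i')^2\le\frac{\rho^2}{16}.$$
By Fact 2, the outputs then differ with probability at most $\rho/2$. ∎
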